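# Distribution of the Scores of Sequential Predictors of Binary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler makes $n$ even-money bets, each of size at most $b$, on the successive symbols of a binary sequence. We ask which lists of $2^n$ numbers can be his winnings, if he may choose which sequence earns which number. We give a test, taking $O(2^n)$ operations on the sorted list, which every achievable list passes. Every list that passes is achieved, under the same bound $b$, to within $4b$ in each entry. Exact achievability is NP-complete. We also give a closed formula, correct up to absolute constant factors, for the least $b$ under which a list is achieved exactly. Finally, every random predictor is matched by a deterministic predictor which may abstain for half a point: at all times, their sorted lists of expected scores differ by less than two correct predictions.

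## 1 Introduction

Cover [1] showed that all deterministic predictors have the same histogram of scores over $\{0,1\}^n$, the binomial one. He also showed that unbounded bets achieve any winnings which sum to zero, so that these can be attached to the sequences in any order. Between the two cases lie the random predictors or, equivalently, the systems with bounded bets. For these, his criterion decides whether one given assignment of winnings to sequences is achievable. It leaves open which *distributions* are achievable, since there are up to $(2^n)!$ assignments to consider.

We answer this question for every $n$, in the following senses.

- Two majorization inequalities per stage describe the whole evolution of the distribution under a bound $b$ on the bets. They are necessary, and they are sufficient up to an error of less than $4b$ in each entry of the sorted list. The error does not grow with time (Theorem 3.1).
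- This yields a test for the terminal distribution, with the same additive error (Theorem 3.2). No exact polynomial-time test exists unless P = NP (Example 1).
- The least bound permitting exact achievement is, within absolute constant factors, the largest of certain root mean square differences of the sorted list (Theorem 3.3).

**Earlier work.** Strassen [3] and Kellerer [4] characterized the marginal laws of martingales when any randomization is allowed. We compare distributions by majorization [2, 15] and by the potentials of Chacon and Walsh [6]. Our rule of betting until a potential meets an obstacle is modelled on Root's embedding [5], in the form given by Cox and Wang [7].

The Brownian counterpart of a bounded bet is a bounded stopping time. For that problem, [8, 9] give necessary conditions and, separately, sufficient ones, and [10] gives a dual criterion ranging over test functions. We borrow from [9] the idea of confining a walk to an interval. Summing times over nested scales is familiar from extinction problems [12]. Cox and Obłój [11] study embeddings in simple random walk without extra randomization, but with no bound on time. A rounding error that does not accumulate also appears, for counts rather than positions, in Cooper and Spencer [13].

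Our gambler has $n$ tosses and no other randomness. Example 2 shows that this restriction can raise the required bet size by a factor of order $\sqrt{n/\log n}$.

## 2 Deterministic Predictors which may Abstain

Let $\Theta\in\{0,1\}^n$ and $N=2^n$. A *betting system* is a set of real functions $b_k(\Theta_1,\dots,\Theta_{k-1})$, $1\le k\le n$. Its *fortune* after a history of length $k$ is $\sum_{j\le k}b_j(2\Theta_j-1)$. It has *limit* $b$ if always $|b_k|\le b$.

A predictor which announces 1 with probability $p_k$ corresponds to the system $b_k=2p_k-1$, of limit 1. If $w(\Theta)$ is the terminal fortune, the expected number of correct predictions is
$$\tfrac12\,(n+w(\Theta)).\tag{2.1}$$
Bets in $\{-1,0,1\}$ correspond to deterministic predictors which may *abstain*, an abstention scoring $\frac12$.

We use one result of [1, (3.5)–(3.6)]. Any function $e$ on $\{0,1\}^n$ with sum zero is the terminal fortune of exactly one system, namely
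$$b_k=2^{-(n-k+1)}\sum_{\Theta_k,\dots,\Theta_n}e(\Theta)(2\Theta_k-1).\tag{2.2}$$
This system has limit $\max|e|$.

**Definition 2.1 (List)**
A *list* is a vector $x_1\ge\dots\ge x_N$ with sum zero. It has *height* $h$ if it is constant on each of the successive blocks of $2^h$ indices. It is *achievable with limit $b$* if it is the sorted vector of terminal fortunes of a system with limit $b$.

When $h$ symbols remain, the sorted fortunes of the $N$ sequences form a list of height $h$. Thus height decreases from $n$ to $0$ during play.

For a list $x$, let $\Lambda_x(r)=x_1+\dots+x_r$, interpolated linearly on $[0,N]$, and let $C_x(z)=\sum_i(x_i-z)^+$ be its *potential*. The first function is concave, the second is convex, and
$$C_x(z)=\max_r\,[\Lambda_x(r)-rz],\qquad \Lambda_x(r)=\min_z\,[C_x(z)+rz].\tag{2.3}$$
Hence $\Lambda_x\le\Lambda_y$ if and only if $C_x\le C_y$. We then write $x\preceq y$.

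Put $P_cF(z)=\frac12[F(z+c)+F(z-c)]$. Working entry by entry gives
$$P_cC_x(z)-C_x(z)=\tfrac12\sum_i\big(c-|x_i-z|\big)^+.\tag{2.4}$$
In the same way, the potentials $G_h$ of the fortunes of a system satisfy
$$G_h(z)-G_{h+1}(z)=2^h\sum_\eta\big(|b(\eta)|-|y(\eta)-z|\big)^+.\tag{2.5}$$
Here $\eta$ runs over histories of length $n-h-1$, with fortune $y(\eta)$ and next bet $b(\eta)$.

**Lemma 2.1**
*Suppose the fortunes at height $h+1$ are integers. The restrictions to $\mathbb Z$ of the potentials obtainable by one round of bets in $\{0,1\}$, or in $\{-1,0,1\}$, are exactly the functions $G_h:\mathbb Z\to2^h\mathbb Z$ with $G_{h+1}\le G_h\le P_1G_{h+1}$.*

Proof: At an integer $z$, the value $G_{h+1}(z)$ is a multiple of $2^h$. By (2.5), it increases by $2^h$ for each history of fortune $z$ which bets, and no other history affects it. If all such histories bet, the result is $P_1G_{h+1}(z)$. ∎

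**Theorem 2.1**
*For an integer list $w$, define on $\mathbb Z$*
$$G_n(z)=N(-z)^+,\qquad G_h=\min\big(P_1G_{h+1},\ 2^h\lfloor 2^{-h}C_w\rfloor\big).$$
*Then $w$ is achievable with bets in $\{-1,0,1\}$ if and only if $G_0=C_w$ on $\mathbb Z$.*

Proof: We have $G_h\le C_w$ for all $h$. Inductively $G_{h+1}$ has values in $2^h\mathbb Z$, so $G_{h+1}\le G_h$, and Lemma 2.1 realizes the recursion by a system. An integer list is determined by its potential on $\mathbb Z$, which proves sufficiency.

Conversely, the potentials of a system achieving $w$ are at most $C_w$. By Lemma 2.1 and induction they are at most $G_h$. Hence $C_w\le G_0$. ∎

## 3 Sequential Betting Systems

### 3.1 Achievable Evolutions of the Winnings

For a list $x$ of height $h+1$, let $x\pm b$ be the list obtained by adding $b$ to half of each block, subtracting $b$ from the other half, and sorting. It has height $h$ and potential $P_bC_x$.

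**Definition 3.1 (Chain)**
A *$b$-chain* is a sequence of lists $x^n,\dots,x^0$, with $x^h$ of height $h$, such that
$$x^{h+1}\preceq x^h\preceq x^{h+1}\pm b\qquad(0\le h<n).\tag{3.1}$$

In a betting system, each fortune is the mean of its two successors. Condition (3.1) asks for no such pairing. Nevertheless, it is sufficient up to a bounded error.

**Theorem 3.1**
*The lists of fortunes of any system with limit $b>0$ form a $b$-chain. Conversely, for every $b$-chain there is a system with bets in $\{0,b\}$ whose lists of fortunes $g^h$ satisfy*
$$|g^h_i-x^h_i|<4b\qquad\text{for all }h\text{ and }i.$$

Proof: The first statement follows from (2.4) and (2.5).

For the second, take $b=1$ and let $A_h$ be the potential of $x^h$. We construct a system whose potentials satisfy
$$A_h\le G_h\le P_2A_h\quad\text{on }\mathbb Z.\tag{3.2}$$
This holds for $h=n$, since $x^n=0$. Suppose it holds for $h+1$, and prescribe on $\mathbb Z$
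$$G_h=\min\big(P_1G_{h+1},\ 2^h\lfloor2^{-h}P_2A_h\rfloor\big).\tag{3.3}$$
Since $G_{h+1}\le P_2A_{h+1}\le P_2A_h$, Lemma 2.1 provides bets in $\{0,1\}$ realizing (3.3). The upper bound in (3.2) is immediate. For the lower bound, fix $z\in\mathbb Z$ and distinguish three cases.

(a) If $G_h(z)=P_1G_{h+1}(z)$, then $G_h(z)\ge P_1A_{h+1}(z)\ge A_h(z)$.

(b) If $x^{h+1}$ has no entry in $(z-1,z+1)$, then by (2.4)
$$A_h(z)\le P_1A_{h+1}(z)=A_{h+1}(z)\le G_{h+1}(z)\le G_h(z).$$

(c) Otherwise, the second term attains the minimum in (3.3), and $x^{h+1}$ has an entry in $(z-1,z+1)$. That entry is repeated at least $2^{h+1}$ times. So (2.4) gives $P_2A_{h+1}(z)\ge P_1A_{h+1}(z)+2^h$, and
$$G_h(z)>P_2A_h(z)-2^h\ge P_2A_{h+1}(z)-2^h\ge P_1A_{h+1}(z)\ge A_h(z).$$

This proves (3.2). Now fix $h$, omit it from the notation, and let $z=g_i$. At least $i$ entries of $g$ are $\ge z$, so
$$2i\le G(z-2)-G(z)\le P_2A(z-2)-A(z)=\tfrac12[A(z-4)-A(z)]\le2\,\#\{j:x_j>z-4\}.$$
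Hence $x_i>z-4$. At most $i-1$ entries of $g$ exceed $z$, so
$$2(i-1)\ge G(z)-G(z+2)\ge\tfrac12[A(z)-A(z+4)]\ge2\,\#\{j:x_j\ge z+4\}.$$
Hence $x_i<z+4$. ∎

### 3.2 Achievable Terminal Winnings

Fix a list $w$ and a number $b>0$, and write $\Lambda=\Lambda_w$ and $C=C_w$.

**Definition 3.2 (Envelope)**
Let $x^n=0$. For $h=n-1,\dots,0$, let $x^h$ be the list of height $h$ with
$$\Lambda_{x^h}(r)=\min\big(\Lambda_{x^{h+1}\pm b}(r),\ \Lambda(r)\big)\quad\text{at the multiples }r\text{ of }2^h.\tag{3.4}$$
This sequence is the *envelope* of $w$. We say that $w$ *passes the test at $b$* if $x^0=w$.

The minimum in (3.4) is concave and vanishes at $0$ and $N$. So it does define a list, and $\Lambda_{x^h}$ lies below the minimum everywhere. Both terms of the minimum are at least $\Lambda_{x^{h+1}}$. Hence the envelope is a $b$-chain, and $x^h\preceq w$ for all $h$.

Each step merges two sorted vectors of length $2^{n-h-1}$ and forms partial sums. The whole test therefore takes $O(N)$ operations.

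**Theorem 3.2**
*If $w$ is achievable with limit $b$, it passes the test at $b$. If $w$ passes the test at $b$, then a system with bets in $\{0,b\}$ has a terminal list $g$ with $\max_i|g_i-w_i|<4b$, and $w$ itself is achievable with limit $5b$.*

Proof: Let $y^h$ be the lists of a system achieving $w$. They form a $b$-chain, and $y^h\preceq w$. If $y^{h+1}\preceq x^{h+1}$, then
$$y^h\preceq y^{h+1}\pm b\preceq x^{h+1}\pm b,$$
since $P_b$ is monotone. As $y^h$ has height $h$, (3.4) gives $y^h\preceq x^h$. By induction, $w\preceq x^0\preceq w$.

Conversely, apply Theorem 3.1 to the envelope. Assign $w_i$ to the sequence which earns $g_i$, and add the system (2.2) for the differences $w_i-g_i$. ∎

### 3.3 The Least Limit for Given Winnings

Let $n\ge2$, and let $b^*(w)$ be the least limit with which $w$ is achievable. It exists because there are finitely many assignments. We estimate it by two quantities.

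The first measures how quickly the largest winnings fall off. Let $a_m$ be the mean of the $2^m$ largest entries, with $a_m=0$ for $m\ge n$. Put
$$\tau(w)^2=\sup_{m\ge0,\ D\ge\max(m,1)}\ \frac1D\sum_{d=1}^{D}\Big(\frac{a_m-a_{m+d}}{d}\Big)^2.\tag{3.5}$$

The second measures how sparse the list is near a given rank. For $2\le k\le N/2$ and $m=\lfloor\log_2k\rfloor$, put
$$s_j(k)=w_{k+1-2^j}-w_{k+2^j},\qquad \sigma(w)^2=\max_k\ \frac1m\sum_{j=0}^{m-1}s_j(k)^2.\tag{3.6}$$

With $-w$ denoting the negated and re-sorted list, let
$$\beta(w)=\max\{\sigma(w),\ \sigma(-w),\ \tau(w),\ \tau(-w)\}.$$

**Theorem 3.3**
*For every $n\ge2$ and every list $w$,*
$$\beta(w)/500\ \le\ b^*(w)\ \le\ 864\,\beta(w).$$

Below, $\Lambda_h$ and $A_h$ denote the partial sums and the potential of the envelope list $x^h$. Since $\Lambda_{-x}(r)=\Lambda_x(N-r)$, the envelope of $-w$ is the negative of that of $w$. Every argument therefore applies to both ends of the list.

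**Lemma 3.1**
*Let $\theta=\max(\tau(w),\tau(-w))$ and $0\le m\le n-1$. The entries $w_i$ with $2^{m-1}<i\le\min(2^{m+2},3N/4)$ lie in an interval of length $5\theta\sqrt{m+2}$.*

Proof: The term $d=1$ of (3.5) gives $a_j-a_{j+1}\le\theta\sqrt{\max(j,1)}$. The entries in question are at most $a_{\max(m-1,0)}$.

If $m\le n-3$, they are at least $2a_{m+3}-a_{m+2}$, the mean of the entries with ranks in $(2^{m+2},2^{m+3}]$. The difference of the two bounds is a sum of at most five terms $a_j-a_{j+1}$ with $j\le m+2$.

If $m\ge n-2$, the upper bound is at most $3\theta\sqrt n$. The entries are also at least the mean of the lowest quarter, which is at least $-2\theta\sqrt n$. ∎

#### 3.3.1 The lower bound

By Theorem 3.2 and scaling, it suffices to show that $\tau(w)\le28$ and $\sigma(w)\le500$ whenever $w$ passes the test at 1. In that case
$$A_0=C,\qquad A_h\le C,\qquad A_h\le P_1A_{h+1}.\tag{3.7}$$

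*The bound on $\tau$.* Fix $m<n$ and $D\ge\max(m,1)$, and let $f(d)=a_m-a_{m+d}$. First,
$$C(a_{m+d})\le2^{m+d}f(d)\qquad(d\ge1).\tag{3.8}$$
Indeed, let $j=\min(n,m+d)$. The concave function $\Lambda(r)-ra_j$ vanishes at $0$ and $2^j$. Its maximum is thus at most twice its value at $2^{j-1}$, that is, at most $2^j(a_{j-1}-a_j)$.

Choose $\nu$ with $D\le2^\nu<2D$, and put
$$Q^2=\sum_{l=0}^{\nu}2^{-l}f(2^l)^2,\qquad H=\min(n,m+2^\nu).$$
Since $f$ is nondecreasing, $\sum_{d\le D}f(d)^2/d^2\le Q^2$. We may assume $Q>0$. Let $u_{-1}=0$, and for $0\le l\le\nu$ let
$$u_l=\big(f(2^l)-Q/10-1\big)^+,\qquad \Delta_l=u_l-u_{l-1},\qquad t_l=\big\lfloor\Delta_l^2/2^{l+3}\big\rfloor.$$

We claim that $\sum t_l<H$. Suppose not. Run a simple random walk $Z_t$ from $z=a_m-Q/10$ through consecutive periods of lengths $t_0,t_1,\dots$. During period $l$, stop it as soon as it falls below $z-u_l$. In any case, stop it at time $H$. Call the stopping time $T$.

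If the walk is still running, it begins period $l$ at or above $z-u_{l-1}$. By Hoeffding's maximal inequality, it falls below $z-u_l$ in that period with probability at most
$$\exp(-\Delta_l^2/2t_l)\le\exp(-4\cdot2^l).$$
If it does, then $u_l>0$ and $Z_T\ge z-u_l-1=a_{m+2^l}$.

If no such fall occurs, then $T=H$ and $Z_T\ge z-u_\nu\ge a_H$, because $u_\nu>0$. In this case $A_H(Z_T)=0$, since the largest entry of $x^H$ is $\Lambda_H(2^H)/2^H\le a_H$.

By (3.7), $A_t(Z_t)$ is a submartingale. Using (2.3), (3.8) and $f(2^l)\le2^{l/2}Q$, we obtain
$$2^mQ/10\le C(z)\le\mathbb E\,A_T(Z_T)\le2^mQ\sum_{l\ge0}2^{2^l+l/2}e^{-4\cdot2^l}<0.04\cdot2^mQ.$$
This contradiction proves the claim.

It follows that $\sum2^{-l}\Delta_l^2\le8(H+\nu+1)\le40D$. The sequence $2^{-l/2}u_l$ is the convolution of $2^{-l/2}\Delta_l$ with $2^{-l/2}$, and the latter sequence has sum less than $3.5$. Since $f(2^l)\le u_l+Q/10+1$,
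$$Q\le3.5\sqrt{40D}+\sqrt2\,(Q/10+1).$$
Hence $Q\le28\sqrt D$, and $\tau(w)\le28$. The same holds for $-w$.

*The bound on $\sigma$.* Fix $k$ and $m$ as in (3.6), and now put $H=\min(n,m+2)$, so that $2^H\ge2k$. Let
$$J_j=[w_{k+2^j},\,w_{k+1-2^j}].$$
These intervals increase with $j$ and have lengths $s_j=s_j(k)$. For $z\in J_j$, let $\delta_j(z)$ be the distance to the nearer endpoint. We start from
$$C-A_H\ge2^{m-1}\delta_{m-1}\quad\text{on }J_{m-1}.\tag{3.9}$$

To see this, note that the maximum in (2.3) for $x^H$ is attained at a multiple $r$ of $2^H$, and then $A_H(z)\le\Lambda(r)-rz$. If $r=0$, use the fact that at least $2^{m-1}$ entries lie at or above the upper endpoint of $J_{m-1}$. If $r\ge2k$, then
$$C(z)-\Lambda(r)+rz\ge\sum_{i\le2k}(z-w_i)^+,$$
and at least $2^{m-1}$ of these entries lie at or below the lower endpoint.

Next we prove that, for integers $0\le t\le\min(h,s_j^2/64)$,
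$$C-A_h\ge2^{j+4}\delta_j\ \text{ on }J_j\quad\Longrightarrow\quad C-A_{h-t}\ge2^{j+2}\delta_j\ \text{ on }J_j.\tag{3.10}$$
We may assume $t\ge1$, so that $s=s_j\ge8$. Let $\lambda$ be the chord of $C$ over $J_j$. Fewer than $2^{j+1}$ entries lie in the interior of $J_j$, so
$$0\le\lambda-C\le2^{j+1}\delta_j\quad\text{on }J_j.$$

Let $c$ be the midpoint of $J_j$. Put
$$\varphi(z)=\frac{s-2}{\pi}\cos\frac{\pi(z-c)}{s-2}\quad\text{for }|z-c|\le\frac{s-2}2,$$
and $\varphi=0$ elsewhere. Then $\varphi\le\delta_j$ on $J_j$, and $P_1\varphi\ge\gamma\varphi$ with $\gamma=\cos\frac{\pi}{s-2}$. By induction on $i$,
$$\lambda-A_{h-i}\ge2^{j+4}\gamma^i\varphi\quad\text{on }J_j.$$
On the support of $\varphi$, the inductive step follows from (3.7), because $z\pm1\in J_j$. Elsewhere in $J_j$, it follows from $A_{h-i}\le C\le\lambda$.

The function $\lambda-A_{h-t}$ is concave and nonnegative on $J_j$. It is therefore at least $2\delta_j/s$ times its value at $c$. Also
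$$\gamma^t\ge1-\frac{t\pi^2}{2(s-2)^2}\ge0.86,\qquad \frac{2\varphi(c)}s\ge\frac3{2\pi}.$$
Hence $\lambda-A_{h-t}\ge\frac38\,2^{j+4}\delta_j$. Subtracting $\lambda-C$ proves (3.10).

Starting from (3.9), apply (3.10) for $j=m-5,m-7,\dots\ge0$ in turn, with $t=\lfloor s_j^2/64\rfloor$. Each conclusion supplies the next hypothesis. Height $0$ can never be reached, because $A_0=C$. So these values of $t$ have sum less than $H$. Since $s_j$ is nondecreasing in $j$,
$$\sum_{j\le m-5}s_j^2\le2\cdot64\,(H+m)\le512\,m.$$
At most four terms of (3.6) remain. By Lemma 3.1, each is at most $25\cdot28^2(m+2)$. Thus $\sigma(w)^2\le512+300\cdot28^2<500^2$. ∎

#### 3.3.2 The upper bound

Write $\beta=\beta(w)$. If $\beta=0$, then $w=0$. Otherwise, form the envelope with $b=144\beta$. We shall prove that
$$|x^0_i-w_i|\le b\quad\text{for all }i.\tag{3.11}$$
Theorem 3.1 then gives a system of limit $b$ whose terminal list is within $5b$ of $w$. Correcting it by (2.2) gives $b^*(w)\le6b=864\beta$.

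Call an integer $r$ a *contact at height $h$* if $\Lambda_h(r)=\Lambda(r)$. Since $\Lambda_{h+1}\le\Lambda_h\le\Lambda$, a contact persists at all smaller heights. The points $0$ and $N$ are always contacts.

**Lemma 3.2**
*Let $1\le t\le h\le n$, and let $p<q$ be multiples of $2^{h-1}$ in $[0,N]$. Suppose $[p,q]$ contains no contact at height $h-t$. If $\lambda$ is affine and $\Lambda_h\ge\lambda$ on $[p,q]$, then at the midpoint of $[p,q]$*
$$\Lambda_{h-t}\ge\lambda+b\sqrt t\,(q-p)/4.$$

Proof: Let $x$ have positive height, and let $r\pm\rho\in[0,N]$. For every $z$,
$$P_bC_x(z)+rz=\tfrac12\big[C_x(z-b)+(r+\rho)(z-b)\big]+\tfrac12\big[C_x(z+b)+(r-\rho)(z+b)\big]+b\rho.$$
So (2.3) gives
$$\Lambda_{x\pm b}(r)\ge\tfrac12\big[\Lambda_x(r+\rho)+\Lambda_x(r-\rho)\big]+b\rho.\tag{3.12}$$

Let $F(r)=(r-p)(q-r)/(q-p)$. We show by induction that $\Lambda_{h-i}\ge\lambda+b\sqrt i\,F$ on $[p,q]$ for $0\le i\le t$.

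For $i<t$, the absence of contacts and (3.4) give $\Lambda_{h-i-1}=\Lambda_{x^{h-i}\pm b}$ on $[p,q]$. Take $\rho=F(r)/\sqrt{i+1}$, so that $r\pm\rho\in[p,q]$. The mean of $F(r\pm\rho)$ is $F(r)-\rho^2/(q-p)$, and $F\le(q-p)/4$. By (3.12),
$$\Lambda_{h-i-1}-\lambda\ \ge\ bF\Big(\sqrt i-\frac{\sqrt i}{4(i+1)}+\frac1{\sqrt{i+1}}\Big)\ \ge\ bF\sqrt{i+1}.$$
The last step is an equality for $i=0$. For $i\ge1$, it follows from $\sqrt{i+1}-\sqrt i\le\frac3{4\sqrt{i+1}}$. ∎

**Lemma 3.3**
*For $0\le m\le n-2$, there is a contact in $[2^m,2^{m+1}]$ at height $\lfloor m/2\rfloor$.*

Proof: Let $f(d)=a_m-a_{m+d}$. For $l\ge0$, put
$$v_l=\sup_{d>l}\frac{f(d)}d,\qquad t_l=\big\lfloor(18v_l/b)^2\big\rfloor+1.$$
Since $f$ is nondecreasing,
$$\frac{f(d)^2}{d^2}\le\frac4d\sum_{e=d}^{2d}\frac{f(e)^2}{e^2}\le8\sum_{e=d}^{2d}\frac{f(e)^2}{e^3}.$$
For $d\ge m$, the middle expression is at most $8\beta^2$, so that $18f(d)/(db)<\frac12$. Hence $t_l>1$ only if the supremum defining $v_l$ is attained at some $d<m$. In that case $v_l^2\le8\sum_{l<e\le2m}f(e)^2/e^3$. Summing over $l$,
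$$\sum_l(t_l-1)\le\frac{18^2\cdot8}{b^2}\sum_{e\le2m}\frac{f(e)^2}{e^2}\le\frac{18^2\cdot16\,m\beta^2}{b^2}=\frac m4.$$

Put $h_0=\lfloor m/2\rfloor$, $h_{l+1}=h_l+t_l$ and $K_l=2^{m+2l}$. Then $h_l\le m+l$. Let $L$ be the first index for which either $2K_L\ge N$ or $[K_L,2K_L]$ contains a contact at height $h_L$. We must show that $L=0$.

We have $K_L\le N$, and so $h_L\le n$. Let $\alpha_l=\Lambda_{h_l}(K_l)/K_l$ for $l\le L$. The ratios $\Lambda_h(r)/r$ and $\Lambda(r)/r$ are nonnegative and nonincreasing in $r$. In either case, therefore, $\alpha_L\ge a_{m+2L+1}$.

For $l<L$, apply Lemma 3.2 to $[K_l,2K_l]$, with $h=h_{l+1}$, $t=t_l$ and $\lambda(r)=\alpha_{l+1}r$. Dividing by the midpoint $3K_l/2$ gives
$$\alpha_l\ge\alpha_{l+1}+b\sqrt{t_l}/6>\alpha_{l+1}+3v_l.$$
If $L\ge1$, then since $\alpha_0\le a_m$,
$$f(2L+1)\ge\alpha_0-\alpha_L>3\sum_{l<L}v_l\ge\frac{3L}{2L+1}f(2L+1)\ge f(2L+1),$$
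which is impossible. ∎

Proof of (3.11): Let $p<q$ be consecutive contacts at height $0$. Since $\Lambda_0\le\Lambda$, the entries $x^0_i$ with $p<i\le q$ lie in $[w_q,w_{p+1}]$. So it suffices to show that $w_{p+1}-w_q\le b$.

Suppose this fails. There is then an integer $k$ strictly between $p$ and $q$, and by symmetry we may take $k\le N/2$. Let $m=\lfloor\log_2k\rfloor$. Let $p_h<k<q_h$ be the contacts nearest to $k$ at height $h$. These intervals shrink as $h$ decreases, and their *spread* $w_{p_h+1}-w_{q_h}$ always exceeds $b$.

Put $h_*=\max(0,\lfloor(m-1)/2\rfloor)$. For $h\le h_*$,
$$p_h+1>2^{m-1},\qquad q_h\le\min(2^{m+2},3N/4).$$
The first bound is trivial for $m=0$, and otherwise follows from Lemma 3.3 with index $m-1$. The second follows from that lemma with index $m+1$ if $m\le n-3$. If $m\ge n-2$, it follows from the lemma applied to $-w$ with index $n-2$.

By Lemma 3.1, the spread at these heights is at most $5\beta\sqrt{m+2}$. As it exceeds $144\beta$, we certainly have $m\ge20$.

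Let $s_j=s_j(k)$ for $j<m$, and let $s_j=5\beta\sqrt{m+2}$ for $m\le j\le m+2$. This sequence is nondecreasing, and
$$\sum_{j=0}^{m+2}s_j^2\le m\beta^2+75(m+2)\beta^2\le84\,m\beta^2.\tag{3.13}$$

Consider a height $h\le h_*$, with length $\ell=q_h-p_h$ and spread $s$. For $j=\lceil\log_2\ell\rceil$ we have $b<s\le s_j$. By (3.13), fewer than $m/4$ of the $s_j$ exceed $b$. Hence
$$\ell\ge2^{3m/4+2}\ge2^{h+3}.$$
The middle half of $[p_h,q_h]$ therefore contains two multiples of $2^h$ at distance at least $\ell/4$.

Let $\lambda$ be the chord of $\Lambda$ over $[p_h,q_h]$. On this interval, $\Lambda_h\ge\lambda$ and $\Lambda\le\lambda+s\ell/4$. Take
$$t=\lfloor16s^2/b^2\rfloor+1\le17s_j^2/b^2.$$
Provided that $t\le h$, the middle half contains a contact at height $h-t$. For otherwise Lemma 3.2 would give $b\sqrt t\,\ell/16\le s\ell/4$, contrary to the choice of $t$. So in $t$ steps the length falls to at most $3\ell/4$.

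Repeat this reduction, starting at height $h_*$. Since $(3/4)^3<\frac12$, at most three reductions begin with the same $j$. By (3.13), the steps already used, together with those required for the next reduction, number at most
$$3\cdot17\cdot84\,m/144^2<m/4\le h_*.$$
Thus the proviso $t\le h$ always holds, and the reductions never end. This is impossible for an interval of positive integer length. So (3.11) holds, and Theorem 3.3 is proved. ∎

### 3.4 Examples

#### 3.4.1 Example 1 - exact achievability is NP-complete

*Given $2^n$ rational numbers, it is NP-complete to decide whether they are achievable with limit 1.*

Proof: An assignment to sequences can be checked by (2.2), so the problem is in NP.

Let $n\ge4$ be even, and let $M=\binom{n-2}{(n-2)/2}$. The system which always bets 1 has $M$ histories of fortune $0$ after $n-2$ rounds. Each ends in the quadruple $(2,0,0,-2)$. Form $w$ from its terminal list by replacing these $4M$ entries with numbers $e_i\in(-1,1)$ of sum zero. We claim that $w$ is achievable with limit 1 if and only if the $e_i$ can be divided into quadruples of sum zero.

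Given such a division, use (2.2) for the last two rounds after those $M$ histories, and bet 1 everywhere else.

Conversely, let $Y_h$ be the potentials of a system achieving $w$, and $B_h$ those of the constant system. Then
$$Y_h\le P_1Y_{h+1}\le P_1B_{h+1}=B_h,$$
and $Y_0(z)=B_0(z)$ for $|z|\ge2$. It follows that $Y_1(z)=B_1(z)$ for $|z|\ge1$, and then that $Y_2=B_2$ everywhere. So the two systems have the same list after $n-2$ rounds.

Since $Y_1=P_1Y_2$ at the nonzero even integers, (2.5) forces every history with nonzero fortune to bet $\pm1$ next. Its successors have odd fortunes. They too must bet $\pm1$, because every entry of $w$ outside $(-1,1)$ is an even integer. The $e_i$ are thus left to the $M$ histories of fortune zero, four to each. This proves the claim.

The problem 4-Partition asks whether $4q$ positive integers $c_i$ with total $qS$ can be divided into quadruples of sum $S$. It is NP-complete [14]. Take the least even $n\ge4$ with $M\ge q$, so that $N\le16q^2$. Let the $e_i$ consist of the numbers $(c_i-S/4)/(20qS)$ and of $M-q$ added copies of $(\frac34,-\frac14,-\frac14,-\frac14)$.

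The numbers of the first kind have size at most $\frac1{20}$. So in any quadruple of sum zero, the added numbers must themselves sum to zero. They therefore make up all of the quadruple or none of it. Hence $w$ is achievable exactly when the partition exists. ∎

#### 3.4.2 Example 2 - fair coins and arbitrary fair lotteries

Let $M=2^{m+1}$ with $m\ge1$, let $n=M^2+2M$, and take
$$w=(M,\dots,2,1,0,\dots,0,-1,-2,\dots,-M).$$
For $k=2^m$ we have $s_{m-1}(k)=2^m-1$. By Theorem 3.3,
$$b^*(w)\ge\frac{2^m-1}{500\sqrt m},$$
which is of order $\sqrt{n/\log n}$.

With arbitrary fair lotteries, the same distribution is reached in $n$ steps of size at most 1. To see this, let $\mu,\mu'$ be centered, finitely supported laws on $\mathbb Z$. Let $d(z)$ be the increase of $\mathbb E(X-z)^+$ from $\mu$ to $\mu'$. If $0\le d(z)\le\mu(z)/2$ on $\mathbb Z$, then moving from $z$ to each of $z\pm1$ with probability $d(z)/\mu(z)$ carries $\mu$ to $\mu'$.

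For the uniform laws on $\{-j,\dots,j\}$ and $\{-j-1,\dots,j+1\}$,
$$d(z)=\frac14-\frac{z^2-1/4}{(2j+1)(2j+3)}\in\big[0,\tfrac12\big]\quad\text{for }|z|\le j,$$
and $d(z)=0$ at the other integers. Every mixture of these two laws has mass at least $1/(2j+3)$ at each $|z|\le j$. So $2j+3$ steps through equally spaced mixtures lead from the first to the second.

The uniform law on $\{-M,\dots,M\}$ is therefore reached in $\sum_{j<M}(2j+3)=n$ steps. Playing this strategy with probability $(2M+1)/N$, and otherwise not betting, gives the distribution of $w$.

The difference between the two models appears in (3.6). At rank $k$, the squared spreads are divided by about $\log_2k$, however large $n$ may be.

### 3.5 Summary

Let $w$ be a list of $2^n$ winnings with sum zero, which may be assigned to the sequences in any order.

(I) For integer $w$ and bets in $\{-1,0,1\}$, the recursion of Theorem 2.1 decides achievability exactly.

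(II) For real bets of limit $b$, the test (3.4) is necessary. It is sufficient up to an error of less than $4b$ in each entry.

(III) For real bets, exact achievability of a rational list is NP-complete.

(IV) For $n\ge2$, the least limit lies between $\beta(w)/500$ and $864\beta(w)$.

## 4 Random Predictors

The *score list* of a predictor at time $k$ is the sorted vector of its expected numbers of correct predictions on the $2^k$ sequences of length $k$.

**Theorem 4.1**

(a) *Let $c_1\ge\dots\ge c_N$ have mean $n/2$. If this is the score list of a random predictor at time $n$, then $(2c_i-n)$ passes the test at 1. If $(2c_i-n)$ passes the test at 1, then some deterministic predictor which may abstain has a score list differing from $(c_i)$ by less than 2 in every entry.*

(b) *For every random predictor on infinite binary sequences, there is a deterministic predictor which at each stage announces 1 or abstains, and whose score list differs from that of the first by less than 2 in every entry, at every time.*

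Proof: Part (a) follows from Theorem 3.2 and (2.1).

For (b), apply Theorem 3.1 to the chain of the given predictor. After division by $2^h$, the rule (3.3) for stage $k=n-h$ involves only fortunes of histories of lengths $k-1$ and $k$. Among histories of equal fortune, let the lexicographically first be those which bet. The rule then does not depend on $n$, and so defines one predictor for all times. ∎

Abstention is needed, since without it the score list is binomial [1]. Sorting is also needed. Compare the constant predictor $p_k=\frac34$, whose bet is $\frac12$, with any system of bets in $\{-1,0,1\}$. Each symbol can be chosen so that $(b_k-\frac12)(2\Theta_k-1)\le-\frac12$. On the resulting sequence, the abstaining predictor falls behind by at least $n/4$ correct predictions.

## 5 Conclusions

The binomial law for deterministic predictors has a counterpart for random predictors. Up to two correct predictions in each entry, their score lists are those given by the chains (3.1) with $b=1$. To this accuracy, randomization produces no distribution of scores that abstention cannot produce. It does affect which sequences receive which scores.

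The results concern binary sequences, even odds and a limit that is the same at every stage. We have not optimized the constants in Theorem 3.3, and we do not know the least constant that can replace 4 in Theorem 3.1.

## References

[1] T. M. Cover, Behaviour of sequential predictors of binary sequences. *Trans. Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, Prague, 1967.

[2] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*. Cambridge, 1934.

[3] V. Strassen, The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965).

[4] H. G. Kellerer, Markov-Komposition und eine Anwendung auf Martingale. *Math. Ann.* 198 (1972).

[5] D. H. Root, The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.* 40 (1969).

[6] R. V. Chacon, J. B. Walsh, One-dimensional potential embedding. *Séminaire de Probabilités X* (1976).

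[7] A. M. G. Cox, J. Wang, Root's barrier: construction, optimality and applications to variance options. *Ann. Appl. Probab.* 23 (2013).

[8] S. Ankirchner, P. Strack, Skorokhod embeddings in bounded time. *Stoch. Dyn.* 11 (2011).

[9] S. Ankirchner, D. Hobson, P. Strack, Finite, integrable and bounded time embeddings for diffusions. *Bernoulli* 21 (2015), 1067–1088.

[10] E. Bayraktar, X. Zhang, Z. Zhou, Transport plans with domain constraints. arXiv:1804.04283.

[11] A. M. G. Cox, J. Obłój, Classes of measures which can be embedded in the simple symmetric random walk. *Electron. J. Probab.* 13 (2008).

[12] Y. Belaud, A. Shishkov, Long-time extinction of solutions of some semilinear parabolic equations. arXiv:0805.2314.

[13] J. Cooper, J. Spencer, Simulating a random walk with constant error. *Combin. Probab. Comput.* 15 (2006).

[14] M. R. Garey, D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

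[15] F. Cicalese, U. Vaccaro, Supermodularity and subadditivity properties of the entropy on the majorization lattice. *IEEE Trans. Inform. Theory* 48 (2002).
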